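# The optimal level of regularization for sparsity inequalities with arbitrary dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider penalized empirical risk minimization over linear combinations of $N$ functions bounded by 1, based on $n$ i.i.d. observations, where $n$ is large and $n\le N\le\exp(n^{1/10})$. Write the regularization parameter as $\varepsilon=D\sqrt{(\log N)/n}$ with $D\ge1$. For the $\ell_p$-penalty with $p-1\asymp1/\log N$, Koltchinskii proved that approximate sparsity passes from the population solution to the empirical one, with almost no conditions on the dictionary, if $D\gtrsim\log N$. He asked whether this extra factor can be removed. We show that it cannot, and we find its smallest possible order.

For quadratic loss and $D\le c\sqrt{\log n}$, every convex penalty that is Lipschitz and approximately decomposable at level $\varepsilon$ admits a problem with one relevant function in which sampling multiplies both the $\ell_1$-tail of the solution and its excess risk by at least $n^{c/D^2}$. Over a larger class of distributions, the same inflation of the tail occurs for every plug-in rule, convex or not, that is $\varepsilon$-optimal relative to the unit $\ell_1$-ball and returns 0 on pure noise. Conversely, for smooth, locally strongly convex losses, $\ell_1$-bounded problems and $D_0\le D\le\sqrt{\log n}$, an explicit nonseparable convex penalty loses at most a factor $Cn^{C/D^2}$, whatever the dictionary. The threshold is therefore $\varepsilon\asymp\sqrt{\log N\log n/n}$. For penalties of the form $\sum_j\psi(\lambda_j)$ in the same class it is $(\log N)/\sqrt n$, and the $\ell_p$-penalty attains it.

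*MSC:* 62G99; 62J07

*Keywords:* Penalized empirical risk; Sparsity inequalities; Lower bounds; Convex penalty; Bootstrap chain

## 1. Introduction

Suppose that $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent observations of a pair $(X,Y)$ with law $P$. Write $P_n$ for their empirical measure and $\Pi$ for the law of $X$. A dictionary is a family of functions $h_1,\dots,h_N$ with values in $[-1,1]$, and $f_\lambda:=\sum_j\lambda_jh_j$. Given a loss $\ell$, put $(\ell\bullet f)(x,y):=\ell(y,f(x))$. A penalty $\Psi$ defines empirical and population solutions
$$\hat\lambda^\Psi\in\operatorname*{argmin}_{\lambda\in\mathbb R^N}\big[P_n(\ell\bullet f_\lambda)+\Psi(\lambda)\big],\qquad \lambda^\Psi\in\operatorname*{argmin}_{\lambda\in\mathbb R^N}\big[P(\ell\bullet f_\lambda)+\Psi(\lambda)\big].\tag{1.1}$$
Let $\lambda^0$ minimize the unpenalized risk, and let $\mathcal E(f_\lambda):=P(\ell\bullet f_\lambda)-P(\ell\bullet f_{\lambda^0})$. For a set $J$ of indices, $\lambda_J$ agrees with $\lambda$ on $J$ and vanishes elsewhere. Approximate sparsity is measured by
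$$\gamma_d(\lambda):=\min_{|J|=d}\|\lambda_{J^c}\|_1 .$$
Throughout the paper,
$$\varrho:=\sqrt{\frac{\log N}{n}},\qquad \varepsilon=D\varrho,\qquad p_m:=1+\frac1{\log m-1}.$$

Koltchinskii [5, Theorem 6] studied $\Psi(\lambda)=\varepsilon\|\lambda\|_{p_N}^{p_N}$. He showed that, for $|J|=d$ and with probability at least $1-N^{-1}$,
$$\|\hat\lambda^\Psi_{J^c}\|_1\le9\|\lambda^\Psi_{J^c}\|_1+K\log N\,\frac{d+\log N}{n\varepsilon},\tag{1.2}$$
$$\|f_{\hat\lambda^\Psi}-f_{\lambda^\Psi}\|^2_{L_2(\Pi)}\le K\Big[\frac{d+\log N}{n}+\varrho\|\lambda^\Psi_{J^c}\|_1\Big].\tag{1.3}$$
Here $K$ depends on $\ell$ and $\|\lambda^0\|_1$. No restricted eigenvalue condition is needed, only a mild bound on a sup-norm characteristic $U(J)$ of the dictionary. However, $D$ must be at least of order $\log N$, while the usual oracle inequalities allow constant $D$. Section 2.3 of [5] asks whether this factor can be eliminated without well-posedness assumptions, and whether $p>1$ is necessary.

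Similar inequalities were obtained for entropy penalization on the simplex in [6]; see also [7]. There the entropy is multiplied by a parameter of order at least $\varrho$. Since its range is $\log N$, the size of the penalty is again $\varrho\log N$. Van de Geer [13] compares the LASSO with its noiseless version under spectral conditions or strict dual feasibility. Lower bounds for penalized estimators include those of Zhang, Wainwright and Jordan [14] for separable penalties, those of Bellec [1] in terms of compatibility constants and the noise level, and the two-sided bounds of Lecué and Shang [9] for Gaussian designs with diagonal covariance. These concern the total error. They do not determine when an inequality such as (1.2) is possible, and we know of no earlier lower bound for that question.

Our goal is to find how much regularization (1.2) requires when the penalty, or even the whole method, may be chosen freely. Section 2 describes the answer and Section 3 fixes the assumptions. Lower bounds are proved in Sections 4 and 5, and matching upper bounds in Section 6. Three technical lemmas are proved in the Appendix.

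## 2. Description and discussion of the results

All results assume that $n$ is large and $n\le N\le\exp(n^{1/10})$. The lower bounds use quadratic loss and $D\ge1$.

### 2.1. Convex penalties

Let $\Psi$ be a convex penalty comparable with $\varepsilon\|\cdot\|_1$ in the sense of Definition 1. It need not be separable or symmetric. For $D\le c\sqrt{\log n}$, Theorem 1 gives a well-specified regression problem with a 1-sparse $\lambda^0$, and a number $\gamma\ge n^{-1/4}$, such that with high probability
$$\gamma_1(\lambda^\Psi)\le\gamma,\qquad\gamma_1(\hat\lambda^\Psi)\ge n^{c/D^2}\gamma .$$
The excess risk is inflated by the same factor. The last term of (1.2) is $o(\gamma)$ here. Hence (1.2), with any constant in place of 9, requires $D\gtrsim\sqrt{\log n}$. For bounded $D$, both (1.2) and (1.3) fail by a power of $n$.

If $\Psi(\lambda)=\sum_j\psi(\lambda_j)$, the factor becomes $N^{c/D^2}\wedge n^{1/9}$, and $D\gtrsim\sqrt{\log N}$ is required (Theorem 2).

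### 2.2. Arbitrary plug-in rules

The obstruction is not caused by convexity. Theorem 3 proves the inflation of $\gamma_d$ for every map $P\mapsto\Lambda(P)$ that returns 0 on pure noise and whose risk is at most $\varepsilon$ above the best risk on the unit $\ell_1$-ball. The bad distribution is then no longer guaranteed to be well specified.

The idea behind Theorems 1 and 3 is that an empirical solution is the population solution of another problem, so a sparsity inequality can be iterated. Informally, $T$ rounds of sampling create correlations of order $\sqrt T\varrho$. For $T\asymp D^2$ these exceed $\varepsilon$, and the solution cannot be sparse any more. Its tail has thus grown by a power of $n$ in $T$ rounds, so it has grown by $n^{c/T}$ in one of them.

### 2.3. Attaining the threshold

Define the convex penalty
$$\Psi_*(\lambda):=\varepsilon\min\Big\{\|u\|_{p_N}^{p_n}+\|v\|_{p_n}^{p_n}+3\|v\|_1:\ u+v=\lambda,\ \|u\|_\infty\le\frac{\varepsilon}{\log N}\Big\}.\tag{2.1}$$
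Splitting a vector into a dense and a sparse part is a known device; see, e.g., [3]. The essential feature of (2.1) is its first term, whose norm is tuned to $N$ and whose power is tuned to $n$.

Under the assumptions of [5] on the loss, and for bounded $\|\lambda^0\|_1$, Theorem 4 shows that $\Psi_*$ satisfies (1.2) and (1.3) up to a factor $Cn^{C/D^2}$ when $D_0\le D\le\sqrt{\log n}$. The same proof gives $CN^{C/D^2}$ for the $\ell_{p_N}$-penalty. Neither bound involves $U(J)$. The levels at which (1.2) holds up to a constant factor are therefore as follows.

| Method | Order of $\varepsilon$ |
|---|---|
| $\ell_{p_N}$-penalty, sufficient condition of [5] | $(\log N)^{3/2}/\sqrt n$ |
| $\ell_{p_N}$-penalty, or the best $\sum_j\psi(\lambda_j)$ in Definition 1 (sharp) | $(\log N)/\sqrt n$ |
| Best penalty in Definition 1, or best rule in Definition 2 (sharp) | $\sqrt{\log N\log n}/\sqrt n$ |

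In particular, within these classes the $\ell_{p_N}$-penalty has the optimal threshold exactly when $\log N\asymp\log n$.

## 3. Preliminary facts

We assume from now on that $n\ge n_0$ and $n\le N\le\exp(n^{1/10})$, so that $n^{-1/2}\le\varrho\le n^{-9/20}$. The positive constants $c,C$ may change between occurrences. They and $n_0$ depend only on the parameters named in each statement. The symbol $o(\cdot)$ refers to $n\to\infty$, uniformly in the remaining parameters. We write $\|f\|_n^2:=P_nf^2$.

**Definition 1.** Let $0<\kappa\le1$. A convex function $\Psi:\mathbb R^N\to\mathbb R$ is an *$(\varepsilon,\kappa)$-penalty* if
$$|\Psi(\lambda)-\Psi(\mu)|\le\varepsilon\|\lambda-\mu\|_1\qquad\text{whenever }\|\lambda\|_1,\|\mu\|_1\le3,\tag{3.1}$$
$$\Psi(\lambda)\ge\Psi(\lambda_J)+\kappa\varepsilon\|\lambda_{J^c}\|_1-n^{-1}\qquad\text{for all }\lambda\text{ and }J.\tag{3.2}$$

By (3.2) with $J=\emptyset$, solutions of (1.1) exist for nonnegative convex losses. Considering $x\ge m^{-2}$ and $x<m^{-2}$ separately gives
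$$x^p\ge e^{-3}x-m^{-2}\qquad(x\ge0,\ 1\le p\le p_m,\ \log m\ge3).\tag{3.3}$$
Thus, for $\varepsilon\le1$ and $1\le p\le p_N$, the function $\varepsilon\|\cdot\|_p^p$ is a $(2\varepsilon,e^{-3}/2)$-penalty. We check in Section 6 that $\Psi_*$ is a $(5\varepsilon,e^{-4}/5)$-penalty.

We use the following form of Montgomery-Smith's lower bound for Rademacher sums [11].

**Lemma 1.** *Let $\xi_i$ be independent Rademacher variables, let $w\in\mathbb R^n$, and let $k\ge1$ be an integer with $2k\|w\|_\infty^2\le\|w\|_2^2$. Then*
$$\mathbb P\Big\{\sum_iw_i\xi_i\ge\tfrac13\sqrt k\,\|w\|_2\Big\}\ge e^{-3k}.$$

## 4. Lower bounds for convex penalties

In this section and the next, $\ell(y,u)=\frac12(y-u)^2$. A dictionary together with a law $P$ is called an *elementary problem* if the $h_j$ are linearly independent in $L_2(\Pi)$ and
$$Y=\theta h_1(X)+\nu\xi,\qquad|\theta|\le2,\quad|Y|\le1,$$
where $\nu$ is a constant and $\xi$ is a Rademacher variable independent of $X$. Then $\lambda^0=\theta e_1$ and $\lambda^\Psi$ is unique.

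**Theorem 1.** *For each $\kappa$ there are $c,n_0>0$ with the following property. Let $1\le D\le c\sqrt{\log n}$ and let $\Psi$ be an $(\varepsilon,\kappa)$-penalty. Then there exist an elementary problem and $\gamma\in[n^{-1/4},n^{-1/8}]$ such that*
$$\gamma_1(\lambda^\Psi)\le\gamma,\qquad\mathcal E(f_{\lambda^\Psi})\le\gamma\varrho/D,$$
*while, with probability at least $1-N^{-1}$, every empirical solution satisfies*
$$\gamma_1(\hat\lambda^\Psi)\ge n^{c/D^2}\gamma,\qquad \mathcal E(f_{\hat\lambda^\Psi})\wedge\|f_{\hat\lambda^\Psi}-f_{\lambda^\Psi}\|^2_{L_2(\Pi)}\ge n^{c/D^2}\gamma\varrho/D.$$

**Theorem 2.** *For each $\kappa$ there are $c,n_0>0$ with the following property. Let $\Psi(\lambda)=\sum_j\psi(\lambda_j)$ be an $(\varepsilon,\kappa)$-penalty with $\varrho\le\varepsilon\le n^{-2/5}$. Suppose that the right derivative of $\psi$ satisfies*
$$\psi'(1)-\psi'(N^{-2})\le D_*\varrho,\qquad1\le D_*\le c\sqrt{\log N}.$$
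*Then the conclusion of Theorem 1 holds with $\gamma=n^{-1/4}$, with $\varrho/D$ replaced by $\varrho/D_*$, and with $n^{c/D^2}$ replaced by $N^{c/D_*^2}\wedge n^{1/9}$.*

By (3.1), the inequality for $\psi'$ always holds with $D_*=2D$.

Both proofs use one construction. Write $\lambda':=\lambda-\lambda_1e_1$. For $\gamma\le n^{-1/8}$, call $(\lambda,g)$ a *state of size $\gamma$* if
$$g\in\partial\Psi(\lambda),\qquad|\lambda_1-1|\le\tfrac12,\qquad\|\lambda'\|_1\le\gamma .$$
For a state, $g_1\lambda_1\ge\Psi(\lambda)-\Psi(\lambda')\ge\kappa\varepsilon\lambda_1-n^{-1}$. Together with (3.1), this gives
$$\|g\|_\infty\le\varepsilon,\qquad g_1\ge\kappa\varepsilon/2,\qquad|g_j/g_1|\le2/\kappa.\tag{4.1}$$

**Lemma 2.** *Put $C_0:=56/\kappa$. There is $c_0=c_0(\kappa)>0$ such that the following holds for $n\ge n_0(\kappa)$. Let $\Psi$ be an $(\varepsilon,\kappa)$-penalty with $\varrho\le\varepsilon\le n^{-2/5}$. Let $k\in[1,\log N]$ be an integer, let $\Delta:=\sqrt{k/n}$, and suppose that*
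$$\gamma\ge n^{-1/4},\qquad C_0\gamma\le\Gamma\le n^{-1/8}.$$
*Let $(\lambda,g)$ be a state of size $\gamma$ with $|\lambda_1-1|\le\frac14$, and let $E\subset\{2,\dots,N\}$ satisfy $e^{-3k}|E|\ge\sqrt N$.*

*Then there is an elementary problem with $\lambda^\Psi=\lambda$ and $\mathcal E(f_\lambda)\le\gamma\Delta$ such that, on an event of probability at least $1-N^{-1}$, each empirical solution $\hat\lambda$ satisfies one of the following.*

(a) *$\gamma_1(\hat\lambda)>\Gamma$ and $\mathcal E(f_{\hat\lambda})\wedge\|f_{\hat\lambda}-f_\lambda\|_{L_2(\Pi)}^2\ge c_0\Gamma\Delta$.*

(b) *For some $\hat g$, the pair $(\hat\lambda,\hat g)$ is a state of size $\Gamma$ with $|\hat\lambda_1-\lambda_1|\le C_0\Gamma$, and at least $e^{-5k}|E|$ indices $j\in E$ satisfy*
$$\frac{\hat g_j}{\hat g_1}\ge\frac{g_j}{g_1}+\frac{c_0\Delta}{\varepsilon}.$$

**Proof.** *Step 1: the problem.* Note that $n^{-1/2}\le\Delta\le\varrho\le\varepsilon=o(\gamma)$. Set
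$$\nu:=\frac\kappa{64},\qquad b:=\frac\kappa{16},\qquad\omega:=\frac{g'}{\varepsilon},\qquad\eta:=\Big(\frac{\nu\Delta}{100\Gamma}\Big)^{1/2},\qquad a_1:=1,$$
and, for $j\ge2$,
$$w_j:=\frac14\Big(\frac{\Delta}{\Delta\vee|\lambda_j|}\Big)^{1/2},\qquad a_j:=\frac{g_j+\eta^2\omega_j\langle\omega,\lambda\rangle+w_j^2\lambda_j}{g_1}.$$
Let $\xi,V,Z_2,\dots,Z_N$ be independent Rademacher variables and $X:=(V,Z_2,\dots,Z_N)$. Define
$$h_1:=b,\qquad h_j:=ba_j+\eta\omega_jV+w_jZ_j,\qquad Y:=b\theta+\nu\xi,\qquad\theta:=\langle a,\lambda\rangle+g_1/b^2 .$$
By (4.1), $|a_j|\le4/\kappa$. Also $\eta\le\frac14$, $w_j>0$ and $\theta=\lambda_1+o(1)$. Hence $|h_j|\le1$ and the problem is elementary.

The residual at $\lambda$ is
$$r:=Y-f_\lambda=\nu\xi+g_1/b-\eta\langle\omega,\lambda\rangle V-\sum_{j\ge2}w_j\lambda_jZ_j .$$
The choice of $a$ gives $P(rh_j)=g_j$ for all $j$. Since $g\in\partial\Psi(\lambda)$, it follows that $\lambda^\Psi=\lambda$. Moreover, because $\varepsilon^2\le n^{-4/5}=o(\gamma\Delta)$,
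$$2\mathcal E(f_\lambda)=\frac{g_1^2}{b^2}+\eta^2\langle\omega,\lambda\rangle^2+\sum_{j\ge2}w_j^2\lambda_j^2\le\frac{\varepsilon^2}{b^2}+\frac{\gamma\Delta}{100}+\frac{\gamma\Delta}{16}\le\gamma\Delta .$$

*Step 2: the event.* We require that $|P_n(UU')|\le4\varrho$ for all distinct $U,U'$ in $\{1,\xi,V,Z_2,\dots,Z_N\}$, and that
$$E':=\{j\in E:P_n(\xi Z_j)\ge\Delta/3\}$$
have at least $\frac12e^{-3k}|E|$ elements. The variables $\xi Z_j$ are independent. By Hoeffding's inequality, Lemma 1 and Chernoff's bound, the requirements fail with probability at most $(N+2)^2N^{-8}+e^{-\sqrt N/8}\le N^{-1}$.

For a linear combination $F$ of $1,\xi,V,Z_2,\dots,Z_N$, let $|F|_*$ be the sum of the absolute values of its coefficients. On our event, any two such combinations satisfy
$$|(P_n-P)(F_1F_2)|\le4\varrho\,|F_1|_*|F_2|_* .\tag{4.2}$$
Note that $|r-\nu\xi|_*\le\gamma$, and so $|r|_*\le2\nu$.

*Step 3: a basic inequality.* Put $\delta:=\hat\lambda-\lambda$, $s:=\|\hat\lambda'\|_1$ and $\bar s:=s\vee\Gamma$. Then $\|\delta'\|_1\le2\bar s$ and $|f_\delta-Pf_\delta|_*\le\bar s$. By (4.2), $|Pf_\delta|\le\|f_\delta\|_n+4\varrho\bar s$, so
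$$|f_\delta|_*\le\|f_\delta\|_n+2\bar s .$$
Comparing the empirical objective at $\hat\lambda$ and at $\lambda$, and using (4.2), we get
$$\tfrac12\|f_\delta\|_n^2+\Psi(\hat\lambda)-\Psi(\lambda)\le P_n(rf_\delta)\le\langle g,\delta\rangle+8\nu\varrho\big(\|f_\delta\|_n+2\bar s\big).$$
On the other hand, (3.2) with $J=\{1\}$ and the subgradient inequality at the point $\hat\lambda_1e_1$ give
$$\Psi(\hat\lambda)-\Psi(\lambda)\ge\langle g,\delta\rangle-\varepsilon\langle\omega,\hat\lambda\rangle+\kappa\varepsilon s-n^{-1}.$$
Now $8\nu\varrho x\le x^2/4+\varrho^2$ for all $x$, while $16\nu\varrho\le\kappa\varepsilon/4$ and $\varrho^2+n^{-1}=o(\varepsilon\Gamma)$. Therefore
$$\tfrac14\|f_\delta\|_n^2+\kappa\varepsilon s\le\varepsilon\langle\omega,\hat\lambda\rangle+\tfrac12\kappa\varepsilon\bar s.\tag{4.3}$$
Since $\langle\omega,\hat\lambda\rangle\le s$ and the constant coefficient of $f_\delta$ is $b\langle a,\delta\rangle$, we obtain successively
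$$\|f_\delta\|_n^2\le6\varepsilon\bar s,\qquad|f_\delta|_*\le3\bar s,\qquad|\delta_1|\le\frac{3\bar s}b+\frac{8\bar s}\kappa=C_0\bar s.\tag{4.4}$$

*Step 4: the case $s>\Gamma$.* By (4.3), $\langle\omega,\hat\lambda\rangle\ge\kappa s/2$, and hence $\langle\omega,\delta\rangle\ge\kappa s/4$. The coefficient of $V$ is thus at least $\eta\kappa s/4$ both in $f_\delta$ and in $f_{\hat\lambda}-f_{\lambda^0}$. As $\eta^2\Gamma^2=\nu\Gamma\Delta/100$, this proves the second assertion of (a).

Next, $\eta\ge cn^{-3/16}$, so $\varrho=o(\eta)$. By (4.2) and (4.4),
$$\sqrt{6\varepsilon s}\ge P_n(f_\delta V)\ge\eta\kappa s/4-12\varrho s\ge\eta\kappa s/8 .$$
Consequently $s\le C\varepsilon\Gamma/\Delta\le Cn^{-1/40}$. By (4.4), $\hat\lambda_1\ge\frac12>s$. Hence $\gamma_1(\hat\lambda)=s>\Gamma$, and (a) holds.

*Step 5: the case $s\le\Gamma$.* Let $\hat r:=r-f_\delta$ and $\hat g_j:=P_n(\hat rh_j)$. Optimality gives $\hat g\in\partial\Psi(\hat\lambda)$. By (4.4), $(\hat\lambda,\hat g)$ is a state of size $\Gamma$, $|\delta_1|\le C_0\Gamma$, and $|\hat r-\nu\xi|_*\le4\Gamma$. For $j\ge2$,
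$$\hat g_j=a_j\hat g_1+\eta\omega_jP_n(\hat rV)+w_jP_n(\hat rZ_j),$$
and (4.2) yields
$$|P_n(\hat rV)|\le\eta\Gamma+4\varrho,\qquad P_n(\hat rZ_j)\ge\nu P_n(\xi Z_j)-w_j|\hat\lambda_j|-16\varrho\Gamma .$$
Here $\varrho\Gamma\le n^{-23/40}=o(\Delta)$. Also $\eta\varrho=o(\Delta)$, since $(\eta\varrho/\Delta)^2\le\varrho^2/(\Gamma\Delta)\le n^{-3/20}$.

Remove from $E'$ the indices with $|\lambda_j|\vee|\hat\lambda_j|>\kappa\nu\Delta/10$. There are at most $C\Gamma/\Delta\le Cn^{3/8}=o(\sqrt N)$ of them, so at least $\frac14e^{-3k}|E|\ge e^{-5k}|E|$ indices remain. For these indices $w_j=\frac14$, and
$$\hat g_j-a_j\hat g_1\ge\nu\Delta\Big(\frac1{12}-\frac1{160}-\frac1{100}-o(1)\Big)\ge\frac{\nu\Delta}{20},$$
$$\Big|a_j-\frac{g_j}{g_1}\Big|\le\frac{\eta^2\gamma+|\lambda_j|/16}{\kappa\varepsilon/2}\le\frac{\nu\Delta}{50\varepsilon}.$$
Dividing the first inequality by $\hat g_1\in(0,\varepsilon]$ and using the second proves (b). □

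**Proof of Theorem 1.** Let $C_1\ge1$ be a large constant depending on $\kappa$, and put
$$T:=\lceil C_1D^2\rceil,\qquad k:=\Big\lfloor\frac{\log N}{20T}\Big\rfloor,\qquad K:=n^{1/(8T)},\qquad\Gamma_t:=K^tn^{-1/4}.$$
If $c$ is small enough in terms of $C_1$ and $\kappa$, then $k\ge1$, $K\ge C_0$ and
$$\varrho/\sqrt{40T}\le\Delta\le\varrho/D .$$

Start from $\lambda=e_1$, any $g\in\partial\Psi(e_1)$, and $E_0:=\{2,\dots,N\}$. At stage $t=0,\dots,T-1$, apply Lemma 2 to the current state with $\gamma=\Gamma_t$, $\Gamma=\Gamma_{t+1}$ and $E=E_t$. If all empirical solutions satisfy (a) throughout the event of the lemma, stop. Otherwise some sample and some solution satisfy (b). Take the resulting $(\hat\lambda,\hat g)$ as the next state, and the indices supplied by (b) as $E_{t+1}\subset E_t$.

The lemma applies at every stage. Indeed, the first coordinate stays within $C_0\sum_{t\le T}\Gamma_t=o(1)$ of 1, and
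$$e^{-3k}|E_t|\ge e^{-5kT}(N-1)\ge N^{-1/4}(N-1)\ge\sqrt N .$$

Suppose that the procedure never stops, and take $j\in E_T$. The ratio $g_j/g_1$ has then increased by at least
$$Tc_0\Delta/\varepsilon\ge c_0\sqrt{T/40}\,/D\ge c_0\sqrt{C_1/40}.$$
For large $C_1$ this exceeds $4/\kappa$, contradicting (4.1).

Thus the procedure stops at some stage $t$. Take the problem constructed there and $\gamma=\Gamma_t$. Alternative (a) gives the lower bounds $K\gamma$ and $c_0K\gamma\Delta$. For small $c$ we have $c_0K\Delta\ge K^{1/2}\varrho/D$ and $K^{1/2}\ge n^{c/D^2}$, which completes the proof. □

**Proof of Theorem 2.** With $C_1$ large and $\gamma=n^{-1/4}$, put
$$T:=\lceil C_1D_*^2\rceil,\quad L:=N^{1/(4T)},\quad k:=\Big\lfloor\frac{\log N}{40T}\Big\rfloor,\quad K:=\frac{\sqrt L}3\wedge n^{1/8},\quad\Gamma:=K\gamma .$$
For small $c$ we have $k\ge1$, $K\ge C_0$, $e^{-5k}\ge L^{-1/2}$ and $\varrho/\sqrt{80T}\le\Delta\le\varrho/D_*$.

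The points $y_i:=L^i\gamma/(N-1)$, $0\le i\le T$, lie in $[N^{-2},1]$. Hence some $y=y_i$ with $i<T$ satisfies
$$\psi'(Ly)-\psi'(y)\le D_*\varrho/T.\tag{4.5}$$
Choose $E\subset\{2,\dots,N\}$ with $|E|=\lfloor\gamma/y\rfloor$. Then $|E|y\ge\gamma/2$ and $e^{-3k}|E|\ge\sqrt N$.

The increment of $\psi'$ over $[\frac34,\frac54]$ is at most $2\varepsilon$. So there is a subinterval of length $4C_0\Gamma$ over which it is at most $C\varepsilon\Gamma\le Cn^{-21/40}=o(\Delta)$. Let $\lambda_1$ be the midpoint of this subinterval. Let $\lambda_j:=y$ for $j\in E$, let the other coordinates vanish, and put $g_j:=\psi'(\lambda_j)$ for all $j$.

Apply Lemma 2 and suppose that (b) occurs. Then $|\hat g_1-g_1|=o(\Delta)$. By (4.1) and (4.5), at least $L^{-1/2}|E|$ indices satisfy
$$\hat g_j\ge\psi'(y)+c_0\kappa\Delta/4>\psi'(Ly),$$
provided $C_1$ is large. Since $\hat g_j\in\partial\psi(\hat\lambda_j)$, these indices have $\hat\lambda_j\ge Ly$. It follows that $\|\hat\lambda'\|_1\ge\sqrt L\,\gamma/2>\Gamma$, which contradicts (b). Thus (a) holds throughout the event. Decreasing $c$ absorbs the constant factors. □

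**Remarks.** 1. Let $\Psi=\varepsilon\|\cdot\|_p^p$ with $1\le p\le p_N$ and $\varrho\le\varepsilon\le n^{-2/5}/2$. One can take $D_*=1\vee4D(p-1)\log N$. If $(p-1)\varepsilon\sqrt n\le c$, the inflation factor is therefore at least
$$\exp\Big\{\frac{c}{(p-1)^2n\varepsilon^2}\Big\}\wedge n^c .$$
So the growth of the threshold as $p\downarrow1$, encountered in the proofs of [5], is a property of the estimator.

2. For $p=1$, even exact sparsity does not help. Apply Lemma 2 to $\Psi=\varepsilon\|\cdot\|_1$ with $\lambda=e_1$, $g=(\varepsilon,\dots,\varepsilon)$, $k=1$, $\gamma=n^{-1/4}$, $\Gamma=n^{-1/8}$ and $E=\{2,\dots,N\}$. Alternative (b) is impossible because $\hat g_j\le\varepsilon=\hat g_1$. Thus $\lambda^\Psi=e_1$, but the squared random error is at least $cn^{-5/8}$ with high probability. Hence Theorem 4 of [5] does not extend to $p=1$.

## 5. Lower bounds for arbitrary plug-in rules

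Let $\mathcal P$ be the set of all laws of $(X,Y)$ on $\{-1,1\}^N\times\{-1,1\}$. Let $P_0$ be the uniform law and let $h_j(x):=x_j$.

**Definition 2.** A map $\Lambda:\mathcal P\to\mathbb R^N$ is a *rule with tolerance $\varepsilon$* if $\Lambda(P_0)=0$ and
$$P(\ell\bullet f_{\Lambda(P)})\le\min_{\|\lambda\|_1\le1}P(\ell\bullet f_\lambda)+\varepsilon\qquad\text{for all }P\in\mathcal P .$$

For example, let $\Psi\ge0$ vanish at 0 and be at most $\varepsilon$ on the unit $\ell_1$-ball. Any selection of global minimizers of the penalized risk is then such a rule. The penalty may be nonconvex and may depend on the measure to which the rule is applied.

**Theorem 3.** *There are absolute constants $c,n_0>0$ with the following property. Let $1\le D\le c\sqrt{\log n}$ and $0\le d\le n^{1/3}$. For every rule $\Lambda$ with tolerance $\varepsilon$, there exist $P\in\mathcal P$ and $\gamma\in[n^{-1/4},n^{-1/8}]$ such that*
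$$\gamma_d(\Lambda(P))\le\gamma\qquad\text{and}\qquad\mathbb P\big\{\gamma_d(\Lambda(P_n))\ge n^{c/D^2}\gamma\big\}\ge\tfrac12 .$$

The proof uses the bootstrap chain, which is familiar as a tool for bias reduction [4, 8].

**Proof.** Put $T:=\lceil C_1D^2\rceil$ with $C_1:=10^7$, and $K:=n^{1/(8T)}$. For small $c$, we have $T\le(\log n)/100$ and $K\ge n^{c/D^2}$. Let $Q_0:=P_0$, and let $Q_{t+1}$ be the empirical measure of $n$ independent draws from $Q_t$.

Suppose that the conclusion is false. Conditioning successively on $Q_t$, with $\gamma=K^tn^{-1/4}$, gives
$$\mathbb P\{\gamma_d(\Lambda(Q_T))\le n^{-1/8}\}\ge2^{-T}\ge n^{-1/100}.\tag{5.1}$$
We show that this probability is at most $2n^{-1/2}$.

For $t\ge1$ we may write $Q_t=\sum_iw_i^t\delta_{(X_i,Y_i)}$, where the $(X_i,Y_i)$ form a sample from $P_0$. The weights are independent of this sample, $w^1_i=1/n$, and $nw^{t+1}$ is conditionally multinomial with parameters $n$ and $w^t$.

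If $n\|w^t\|_\infty\le L$, Chernoff's bound shows that $n\|w^{t+1}\|_\infty\le2L$ except with conditional probability $ne^{-L/3}$. Start with $L=n^{1/20}$. Then $\|w^t\|_\infty\le n^{-9/10}$ for all $t\le T$, except with probability $Tn\exp(-n^{1/20}/3)$.

If $I_1,\dots,I_n$ are the indices drawn from $w^t$, then
$$\|w^{t+1}\|_2^2=\frac1n+\frac2{n^2}\sum_{a<b}\mathbf 1\{I_a=I_b\}.$$
Its conditional mean is $\|w^t\|_2^2+(1-\|w^t\|_2^2)/n$. Its conditional variance is at most
$$\frac2{n^2}\sum_i(w_i^t)^2+\frac4n\sum_i(w_i^t)^3,$$
which is at most $6n^{-14/5}$ when $\|w^t\|_\infty\le n^{-9/10}$. By Chebyshev's inequality, the squared norm then increases by at least $1/(2n)$, except with conditional probability $Cn^{-4/5}$. Hence, with probability at least $1-n^{-1/2}$, the vector $w:=w^T$ satisfies
$$\|w\|_\infty\le n^{-9/10},\qquad\|w\|_2^2\ge T/(2n).$$

Fix such a $w$ and put $\beta:=\|w\|_2\sqrt{\log N}$. Then $\sqrt{T/2}\,\varrho\le\beta\le n^{-2/5}$. With conditional probability at least $1-N^{-1}$, both of the following hold:

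- $|Q_T(Yh_j)|\le4\beta$ and $|Q_T(h_ih_j)|\le4\beta$ for all $j$ and all $i\ne j$;
- the set $E:=\{j:Q_T(Yh_j)\ge\beta/12\}$ has at least $\sqrt N$ elements.

The first statement follows from Hoeffding's inequality. For the second, Lemma 1 with $k=\lceil(\log N)/16\rceil$ shows that each $j$ belongs to $E$ with probability at least $N^{-1/4}$. These events are independent, so Chernoff's bound applies.

The $Q_T$-risk of $f_\lambda$ equals $\frac12-G(\lambda)$, where $G(\lambda):=Q_T(Yf_\lambda)-\frac12Q_Tf_\lambda^2$. For $\mu:=\mathbf 1_E/(60|E|)$, the bound $|E|^{-1}\le\beta$ gives
$$G(\mu)\ge\frac\beta{720}-\frac{|E|^{-1}+4\beta}{7200}\ge\frac\beta{1440}.$$
If $\gamma_d(\lambda)\le n^{-1/8}$, then $\|\lambda\|_1\le\sqrt d\|\lambda\|_2+n^{-1/8}$. Since $\beta d=o(1)$,
$$\begin{aligned}G(\lambda)&\le4\beta\|\lambda\|_1+2\beta\|\lambda\|_1^2-\tfrac12\|\lambda\|_2^2\\&\le8\beta n^{-1/8}+4\beta\sqrt d\|\lambda\|_2-\tfrac14\|\lambda\|_2^2\le8\beta n^{-1/8}+16\beta^2d=o(\beta).\end{aligned}$$
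The risk of every such $\lambda$ therefore exceeds that of $\mu$ by at least $\beta/1500>D\varrho=\varepsilon$. So none of them equals $\Lambda(Q_T)$. This holds with probability at least $1-2n^{-1/2}$, contradicting (5.1). □

## 6. Sparsity and excess risk bounds at the optimal level

We now allow the losses considered in [5]. Thus $\ell\ge0$ is twice differentiable in its second argument, the functions $\ell''$, $\ell(\cdot,0)$ and $\ell'(\cdot,0)$ are bounded, and $\inf_y\inf_{|u|\le R}\ell''(y,u)>0$ for every $R$. Quadratic loss with bounded response and logistic loss are examples. The dictionary is arbitrary.

**Theorem 4.** *For each such $\ell$ and each $R\ge1$ there are $c,C,D_0,n_0>0$ with the following property. Let either*
$$\Psi=\Psi_*,\ m=n,\qquad\text{or}\qquad\Psi=\varepsilon\|\cdot\|_{p_N}^{p_N},\ m=N.$$
*Suppose that $D_0\le D\le\sqrt{\log m}$, $t>0$ and $1\le d=|J|\le n$.*

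(i) *Restrict both minimizations in (1.1) to $\{\|\lambda\|_1\le R\}$, and fix a population solution $\lambda^\Psi$. With probability at least $1-e^{-t}$, every empirical solution satisfies*
$$\|\hat\lambda^\Psi_{J^c}\|_1\le Cm^{C/D^2}\Big[\|\lambda^\Psi_{J^c}\|_1+\log m\,\frac{d+t}{n\varepsilon}\Big],\tag{6.1}$$
$$\|f_{\hat\lambda^\Psi}-f_{\lambda^\Psi}\|_{L_2(\Pi)}^2\le\Omega^2:=Cm^{C/D^2}\Big[\frac\varrho D\|\lambda^\Psi_{J^c}\|_1+\frac{d+t}n\Big].\tag{6.2}$$

(ii) *If $\lambda^0$ exists and $\|\lambda^0\|_1\le R$, the same bounds hold for the unrestricted problems, with probability at least $1-e^{-t}-N^{-cD^2}$. On the same event,*
$$|\mathcal E(f_{\hat\lambda^\Psi})-\mathcal E(f_{\lambda^\Psi})|\le C\Big(\Omega^2+\Omega\sqrt{\mathcal E(f_{\lambda^\Psi})}\Big).\tag{6.3}$$

**Proof.** We first prove (i). Write $\lambda^*:=\lambda^\Psi$ and $\gamma:=\|\lambda^*_{J^c}\|_1$. By optimality, there is $g\in\partial\Psi(\lambda^*)$ such that
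$$P\big[(\ell'\bullet f_{\lambda^*})f_{\lambda-\lambda^*}\big]+\langle g,\lambda-\lambda^*\rangle\ge0\qquad\text{whenever }\|\lambda\|_1\le R.\tag{6.4}$$
Put
$$B(\lambda):=\Psi(\lambda)-\Psi(\lambda^*)-\langle g,\lambda-\lambda^*\rangle\ge0 .$$
For an index set $I$ and $L>0$, define
$$H_I(L):=\sup_W\ \mathbb E\sup_{\|\lambda\|_1\le R}\big[\langle W,\lambda-\lambda^*\rangle-B(\lambda)\big].$$
Here $W$ ranges over centered Gaussian vectors that vanish on $I$ and whose coordinates have variances at most $L^2/n$. By Lemma 4 of the Appendix, there is $L=L(\ell,R)$ such that, for any fixed $I$ and with probability at least $1-e^{-t}$,
$$\|f_{\hat\lambda}-f_{\lambda^*}\|^2_{L_2(\Pi)}+B(\hat\lambda)\le C\Big[H_I(L)+\frac{|I|+t}n\Big].\tag{6.5}$$

*The penalty $\Psi_*$.* Put $\tau:=\varepsilon/\log N$, $\phi(u):=\|u\|_{p_N}^{p_n}$ and $\chi(x):=|x|^{p_n}$. Denote the Bregman divergences of $\phi$ and $\chi$ by $B_\phi$ and $B_\chi$. Let $\Phi_1$ equal $\varepsilon\phi$ on the cube $\{\|u\|_\infty\le\tau\}$ and $+\infty$ elsewhere, and let $\Phi_2(v):=\varepsilon\sum_j(\chi(v_j)+3|v_j|)$.

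An optimal decomposition $\lambda=u+v$ in (2.1) satisfies $|u_j|+|v_j|=|\lambda_j|$, since coordinates of opposite signs could both be shrunk. Let $\lambda^*=u^*+v^*$ be optimal. For every $u$,
$$\Phi_1(u)+\Phi_2(v^*)\ge\Psi_*(u+v^*)\ge\Phi_1(u^*)+\Phi_2(v^*)+\langle g,u-u^*\rangle .$$
Hence $g\in\partial\Phi_1(u^*)$, and likewise $g\in\partial\Phi_2(v^*)$. In particular, $\langle\varepsilon\nabla\phi(u^*)-g,u-u^*\rangle\ge0$ on the cube.

Let $I:=\{j:|u_j^*|=\tau\}$. For $j\notin I$,
$$|g_j|=\varepsilon|\partial_j\phi(u^*)|\le\varepsilon p_nR^{p_n-1}\le2\varepsilon,$$
which forces $v_j^*=0$. Consequently, for any $\lambda$ with optimal decomposition $u+v$,
$$B(\lambda)\ge\varepsilon B_\phi(u,u^*)+\varepsilon\sum_{j\notin I}|v_j|+\varepsilon\sum_{j\in I}B_\chi(v_j,v_j^*).\tag{6.6}$$

Put $\Gamma:=\gamma+d\tau$. Then $\|u^*\|_1\le\Gamma$ and $n^{-1}\le\tau\le\Gamma\le n$. Since $\tau\varrho/D=1/n$,
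$$\frac{|I|}n\le\frac{\Gamma}{n\tau}=\frac{\Gamma\varrho}D=\frac{\gamma\varrho}D+\frac dn .$$
For $W$ as in the definition of $H_I(L)$, inequality (6.6) gives
$$\langle W,\lambda-\lambda^*\rangle-B(\lambda)\le\big[\langle W,u-u^*\rangle-\varepsilon B_\phi(u,u^*)\big]+R\big(\|W\|_\infty-\varepsilon\big)_+ .$$
The last term has mean at most $CN^{1-D^2/(2L^2)}\le C/n$ if $D\ge2L$. To the bracket, apply Lemma 3(ii) with the vector $W/\varepsilon$, $q=\log N$, $s=\log n$ and $q\sigma^2=L^2/D^2$. We obtain
$$H_I(L)\le Cn^{C/D^2}\,\Gamma\varrho/D .$$
Now (6.5) yields (6.2), together with $B(\hat\lambda)\le\Omega^2$.

Let $\hat\lambda=\hat u+\hat v$ be optimal. By Hölder's inequality and Lemma 3(i),
$$\|\hat u\|_1\le e\|\hat u\|_{p_N}\le4e\Gamma+C\log n\,B_\phi(\hat u,u^*).$$
For $j\in I$ we have $|\lambda_j^*|\ge\tau\vee|v_j^*|$. The same lemma in dimension one therefore gives
$$|\hat v_j|\le4|\lambda_j^*|+C\log n\,B_\chi(\hat v_j,v_j^*).$$
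Sum this over $j\in I\setminus J$ and use (6.6). The result is
$$\|\hat\lambda_{J^c}\|_1\le C\Gamma+C\varepsilon^{-1}\log n\,B(\hat\lambda).$$
This implies (6.1), because $D^{-2}\log n\le n^{1/D^2}$ and $\tau=D^2/(n\varepsilon)\le(\log n)/(n\varepsilon)$.

*The $\ell_{p_N}$-penalty.* Here $B/\varepsilon$ is a sum of one-dimensional Bregman divergences. Take $I=J$, and apply Lemma 3 to each $j\notin J$ with $q=s=\log N$ and $\Gamma=|\lambda_j^*|\vee N^{-2}$. This gives
$$H_J(L)\le CN^{C/D^2}(\gamma+N^{-1})\frac\varrho D,\qquad\|\hat\lambda_{J^c}\|_1\le4(\gamma+N^{-1})+\frac{C\log N}\varepsilon B(\hat\lambda).$$
Both bounds follow from (6.5) as before.

*Part (ii).* By (3.3) and $\|u\|_1\le e\|u\|_{p_N}$, both penalties satisfy $\Psi(\lambda)\ge e^{-4}\varepsilon\|\lambda\|_1-\varepsilon$. Also $\Psi(\lambda^\Psi)\le\Psi(\lambda^0)\le C\varepsilon$. By convexity of the empirical risk,
$$\Psi(\hat\lambda^\Psi)\le\Psi(\lambda^0)+\max_j\big|P_n[(\ell'\bullet f_{\lambda^0})h_j]\big|\,\|\hat\lambda^\Psi-\lambda^0\|_1 .$$
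The functions in the maximum are bounded and have mean zero. For large $D_0$, Hoeffding's inequality bounds the maximum by $e^{-4}\varepsilon/2$ with probability at least $1-N^{-cD^2}$. On this event all solutions lie in an $\ell_1$-ball whose radius depends only on $R$, so (i) applies.

Finally, let $\delta:=\hat\lambda^\Psi-\lambda^\Psi$. Since $P[(\ell'\bullet f_{\lambda^0})f_\delta]=0$, Taylor's formula bounds the left side of (6.3) by
$$C\|f_\delta\|^2_{L_2(\Pi)}+C\|f_{\lambda^\Psi}-f_{\lambda^0}\|_{L_2(\Pi)}\|f_\delta\|_{L_2(\Pi)} .$$
It remains to use $\|f_{\lambda^\Psi}-f_{\lambda^0}\|^2_{L_2(\Pi)}\le C\mathcal E(f_{\lambda^\Psi})$, as in [5]. □

**Remarks.** 1. The penalty $\Psi_*$ belongs to the class of Theorem 1. Each of its subgradients is a subgradient of $\Phi_2$ at the optimal $v$, which gives (3.1) with $5\varepsilon$. Since $p_n\ge p_N$, we have $\phi(u)\ge\phi(u_J)+\phi(u_{J^c})$. Using $u_J+v_J$ as a decomposition of $\lambda_J$ and applying (3.3), we get
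$$\Psi_*(\lambda)\ge\Psi_*(\lambda_J)+e^{-4}\varepsilon\|\lambda_{J^c}\|_1-n^{-1}.$$
For $d=1$ and $t=\log N$, the last terms in the brackets of (6.1) and (6.2) are $o(n^{-1/4})$ and $o(n^{-1/4}\varrho/D)$. Thus, for $D_0\le D\le c\sqrt{\log n}$, Theorems 1 and 4 match for both the tail and the random error, up to constant factors and the constant in the exponent.

2. Minimizing the $\Psi_*$-penalized risk over the unit $\ell_1$-ball is a rule with tolerance $4\varepsilon$. By Theorem 4(i), Theorem 3 is therefore sharp in the same sense for $1\le d\le n^{1/5}$.

## Appendix. Bounds on Rademacher, Gaussian and empirical processes

**Proof of Lemma 1.** We may assume that $\|w\|_2=1$. Form $k-1$ disjoint blocks, adding indices to each until its sum of squared weights first reaches $1/(2k)$. Each of these sums is at most $1/k$. The remaining indices therefore form a last block with sum at least $1/k$.

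The Rademacher sum $S$ over a block satisfies $\mathbb ES^4\le3(\mathbb ES^2)^2$. By the Paley–Zygmund inequality and symmetry, $S\ge\frac12(2k)^{-1/2}$ with probability at least $3/32>e^{-3}$. The blocks are independent and $\frac k2(2k)^{-1/2}\ge\sqrt k/3$. □

The product $sq$ in the next lemma is the source of $\log n\log N$ in the upper bound.

**Lemma 3.** *Let $q\ge s\ge3$ have conjugate exponents $p$ and $r$. On $\mathbb R^k$ with $k\le e^q$, let $\phi(u):=\|u\|_p^r$ and*
$$B_\phi(u,u^*):=\phi(u)-\phi(u^*)-\langle\nabla\phi(u^*),u-u^*\rangle .$$
*Suppose that $\|u^*\|_p\le\Gamma$ and $e^{-2s}\le\Gamma\le e^s$. The following hold with an absolute constant $C$.*

(i) *For all $u$, $\|u\|_p\le4\Gamma+CsB_\phi(u,u^*)$.*

(ii) *If $W$ is a centered Gaussian vector whose coordinates have variances at most $\sigma^2$, then*
$$\mathbb E\sup_u\big[\langle W,u-u^*\rangle-B_\phi(u,u^*)\big]\le C\Gamma q\sigma^2\exp(Csq\sigma^2).$$

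**Proof.** Put $x:=\|u^*\|_p$ and $z:=\nabla\phi(u^*)$. Then $\|z\|_q=rx^{r-1}$ and $\langle z,u^*\rangle=rx^r$. Also $e^{-3}\le\Gamma^{r-1}\le e^{3/2}$.

(i) Let $y:=\|u\|_p\ge4\Gamma$. By Hölder's inequality,
$$B_\phi(u,u^*)\ge r\int_x^y(a^{r-1}-x^{r-1})\,da\ge\frac y2\Gamma^{r-1}(2^{r-1}-1)\ge\frac{cy}s .$$

(ii) The convex conjugate of $\phi$ is $\phi^*=(r-1)(\|\cdot\|_q/r)^s$, and the supremum equals $\phi^*(z+W)-\phi^*(z)-\langle W,u^*\rangle$. Gaussian hypercontractivity (the Gaussian limit of the Bonami–Beckner inequality; see [2, Chapter 5]) gives
$$(\mathbb E|z_j+W_j|^q)^{2/q}\le z_j^2+(q-1)\sigma^2 .$$
By Jensen's inequality and the triangle inequality in $\ell_{q/2}$,
$$(\mathbb E\|z+W\|_q^s)^{2/s}\le(\mathbb E\|z+W\|_q^q)^{2/q}\le\|z\|_q^2+e^2q\sigma^2 .$$
The required expectation is thus at most
$$(r-1)\Big[\big(x^{2(r-1)}+e^2q\sigma^2\big)^{s/2}-\big(x^{2(r-1)}\big)^{s/2}\Big].$$
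This expression is nondecreasing in $x$. At $x=\Gamma$ it is at most $(r-1)\Gamma^r(e^{Csq\sigma^2}-1)$. The bound $e^a-1\le ae^a$ finishes the proof. □

**Lemma 4.** *In the notation of the proof of Theorem 4(i), there are $L,C$, depending only on $\ell$ and $R$, such that for each fixed $I$ and $t>0$, with probability at least $1-e^{-t}$, inequality (6.5) holds for all empirical solutions.*

**Proof.** We localize by convexity, as in [12]. Let $\zeta:=\ell'\bullet f_{\lambda^*}$ and $b:=1\wedge\frac12\inf_{y,|u|\le R}\ell''(y,u)$. For $\|\lambda\|_1\le R$, write $\delta=\lambda-\lambda^*$ and $F(\lambda):=Pf_\delta^2+B(\lambda)$.

By (6.4) and Taylor's formula, any empirical solution $\lambda=\hat\lambda$ satisfies
$$bP_nf_\delta^2+B(\lambda)\le(P-P_n)(\zeta f_\delta).$$
The left side is convex, the right side is affine, and both vanish at $\lambda^*$. So the inequality holds on the whole segment $[\lambda^*,\hat\lambda]$. If $F(\hat\lambda)>z>0$, this segment contains a point with $F=z$, and then
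$$bz\le Z:=\sup_{F\le z}\big|(P-P_n)(\zeta f_\delta+bf_\delta^2)\big|.\tag{A.1}$$

The functions in (A.1) are bounded by $C$ and have variances at most $Cz$. Talagrand's inequality in Bousquet's form [2, Chapter 12] gives, with probability at least $1-e^{-t}$,
$$Z\le2\mathbb EZ+C\sqrt{zt/n}+Ct/n .$$
Let $G$ be a standard Gaussian vector in $\mathbb R^n$, independent of the data, and put
$$\mathcal G:=\mathbb E\sup_{F\le z}\frac1n\sum_iG_if_\delta(X_i).$$
The class of functions $f_\delta$ contains 0 and is bounded by $2R$. Symmetrization, the contraction principle and the comparison of Rademacher with Gaussian averages [10, Chapters 4 and 6] therefore give
$$\mathbb EZ\le C\mathcal G,\qquad\mathbb E\sup_{F\le z}P_nf_\delta^2\le z+C\mathcal G .$$

Condition on the data. Let $G'$ be the projection of $G$ onto the span of the vectors $(h_j(X_i))_{i\le n}$, $j\in I$. Set
$$W_j:=\frac Ln\sum_i(G_i-G_i')h_j(X_i).$$
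Then $W$ is admissible in the definition of $H_I(L)$. On $\{F\le z\}$,
$$\frac1n\sum_iG_if_\delta(X_i)\le\frac{\|G'\|_2}{\sqrt n}\|f_\delta\|_n+\frac{z+\langle W,\delta\rangle-B(\lambda)}L .$$
Since $\mathbb E\|G'\|_2^2\le|I|$, it follows that
$$\mathcal G\le\sqrt{\frac{|I|}n}\sqrt{z+C\mathcal G}+\frac{z+H_I(L)}L .$$
Solving for $\mathcal G$, we conclude that with probability at least $1-e^{-t}$,
$$Z\le C\Big[\sqrt{\frac{(|I|+t)z}n}+\frac{|I|+t}n+\frac{z+H_I(L)}L\Big],$$
where $C$ does not depend on $L$. Take $L=4C/b$, and let $z$ be a sufficiently large multiple of $H_I(L)+(|I|+t)/n$. Then $Z<bz$, so (A.1) is impossible and $F(\hat\lambda)\le z$. □
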